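\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{{\rm E}}
\newcommand{\um}{\underline m}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}

\title{\bf Minimal Signal Strength for Estimating an Arbitrary Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number $K$ of common factors must often be estimated from $n$ observations of $p$ variables with unrelated scales. For $p/n\to\rho$ and $K=o(p^{1/6})$, Fan, Guo and Zheng showed that the critical size of the $K$th eigenvalue of the population correlation matrix is $1+\sqrt\rho$. We remove the restriction on $K$. Their value remains correct for $K=o(p)$ and is too small once $K$ may be proportional to $p$. With no bound on $K$, the minimal signal strength is exactly $(1+\sqrt\rho)^2$. For uncorrelated errors with unknown and unequal variances, we find a strictly smaller explicit constant. We prove it to be exact for $\rho\ge0.29$, and for smaller $\rho$ under a bound on the communalities. It is attained in polynomial time by reweighting the variables, even in models whose sample correlation matrix has no gap after its $K$th eigenvalue. The lower bounds apply to all estimators, and the upper bounds need only $4+\delta$ moments.
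\end{abstract}

\section{Introduction}
Factor models describe the dependence among many economic, financial or biological measurements through latent variables. Large panels often have many local factors besides a few pervasive ones, so the number $K$ of factors need not be negligible compared with the dimension $p$.

Earlier estimators of $K$ fall into three groups. The first uses penalized criteria, following Bai and Ng (2002). Hu, Zhang, Guo and Zhu (2020) proved consistency of such a criterion for $K=o(n^{1/3})$, where $n$ is the sample size. The second uses gaps, ratios or confidence bounds for covariance eigenvalues (Onatski, 2010; Ahn and Horenstein, 2013; Cai, Han and Pan, 2020).

The third compares eigenvalues with a threshold from random matrix theory (Dobriban and Owen, 2019; Ke, Ma and Lin, 2023). The work closest to ours is Fan, Guo and Zheng (2022), abbreviated FGZ, who measure the signal by the $K$th eigenvalue $\lambda_K(R)$ of the correlation matrix $R$. They assume $p/n\to\rho$, $K=o(p^{1/6})$, $6+\delta$ moments and a limiting spectral distribution. Their adjusted correlation thresholding is then consistent above $1+\sqrt\rho$, and methods that look for a separation of sample eigenvalues fail below this value.

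This paper allows any $K\le r_n$, where $r_n/p\to\alpha\in[0,1]$. For $v>1$ and $0\le\pi\le1/v$, let
\begin{align*}
\Phi_G(v,\pi)&=(v-1)^{-2}\big\{(1-v\pi)^{1/3}+(v^2\pi)^{1/3}\big\}^3,\\
\Phi_D(v,\pi)&=(v-1)^{-2}\big\{[(1-\pi)(1-v\pi)^2]^{1/3}+[v^2\pi(1-\pi)^2]^{1/3}\big\}^3.
\end{align*}
The subscripts refer to general and diagonal error covariances. The maximum of either function over $0\le\pi\le\min(\alpha,1/v)$ decreases strictly and continuously in $v$, from $\infty$ to $0$. Define $v_G$ and $v_D$ by
\begin{equation}\label{crit}
\rho\max_\pi\Phi_G(v_G,\pi)=1,\qquad \rho\max_\pi\Phi_D(v_D,\pi)=1.
\end{equation}
We make three contributions.
\begin{itemize}
\item Firstly, under the FGZ condition on the error covariance, the minimal signal strength is $v_G$ for every $\rho$ and $\alpha$. No estimator is uniformly consistent below it, and an eigenvalue thresholding rule is uniformly consistent above it. At $\alpha=0$ this gives $1+\sqrt\rho$ for all $K=o(p)$, with $4+\delta$ moments and no limiting spectral distribution. At $\alpha=1$ it gives $(1+\sqrt\rho)^2$.

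\item Secondly, for an unknown diagonal error covariance, the minimal signal strength is $v_D$ whenever $v_D\ge2$. This covers all $\alpha$ if $\rho\ge1$, and all $\rho\ge0.29$ if $\alpha=1$. For the remaining parameters we need a bound on the communalities. The key is an extremal inequality: among all loadings and error variances, equal communalities and equally strong factors are least favorable.

\item Thirdly, we give an iteration that recovers every communality at a geometric rate when $\lambda_K(R)>2$, with no further assumption on the loadings or on $K$. Its bias corrected sample version supplies the weights that attain $v_D$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Minimal signal strength, computed from (\ref{crit})}
\begin{tabular}{c|ccc}
\hline
$\rho$ & $K=o(p)$ & any $K$, diagonal errors & any $K$, general errors\\
\hline
1 & 2 & 3.19 & 4\\
4 & 3 & 6.87 & 9\\
\hline
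\end{tabular}
\end{table}

Several ingredients have earlier sources. The criterion for a sample covariance spectrum to split is due to Silverstein and Choi (1995) and Bai and Silverstein (1999). The benefit of whitening at fixed rank was studied by Leeb and Romanov (2021). Our iteration is related to the multiple correlation bounds of Guttman (1956), to the diagonal imputation of Zhang, Cai and Wu (2022), and to the coherence bound $1/2$ of Saunderson et al.\ (2012). Other tools are credited where they are used.

Section 2 introduces the model and proves the population results. Section 3 gives their sample counterparts. Section 4 establishes the minimal signal strengths, and Section 5 concludes. The random matrix proofs are in the appendix.

\section{High Dimensional Factor Model}
Let $y_1,\dots,y_n$ be independent copies of
$$y=\mu+Bf+\Psi^{1/2}e .$$
Put $\Sigma=BB^T+\Psi$, $D=\diag(\Sigma)$ and $R=D^{-1/2}\Sigma D^{-1/2}$. Eigenvalues are listed in decreasing order, $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. We use four conditions.
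\begin{itemize}
\item {\bf Condition C1:} $B$ is $p\times K$ of rank $K$, $0\le K<p$, and $\Psi\succ0$.
\item {\bf Condition C2:} The entries of $(f,e)$ are independent, with mean $0$, variance $1$ and $(4+\delta)$th absolute moment at most $M_0$. Here $\delta>0$ and $M_0$ are fixed, and $M_0$ admits the normal law.
\item {\bf Condition C3:} $\|D^{-1}\Psi\|\le1$.
\item {\bf Condition C4:} $p/n\to\rho\in(0,\infty)$ and $K\le r_n$, where $r_n\ge1$ and $r_n/p\to\alpha$.
\end{itemize}
Condition C3 is taken from FGZ. It is automatic for diagonal $\Psi$, and it gives $\lambda_{K+1}(R)\le1$ by Weyl's inequality.

For $v>1$, let $\cF_G(v)$ be the class of these models with $\lambda_K(R)\ge v$. Statements about a $K$th eigenvalue are void if $K=0$. Let $\cF_D(v,\bar h)$ be the subclass with diagonal $\Psi$ and communalities $h_j=1-\Psi_{jj}/\Sigma_{jj}\le\bar h$. Taking $\bar h=1$ imposes no restriction.

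If $\alpha=0$, then $v_D=v_G=1+\sqrt\rho$. If $\alpha>0$, then $1+\sqrt\rho<v_D<v_G$, because $\Phi_D$ has infinite slope at $\pi=0$ and $\Phi_D<\Phi_G$ for $\pi>0$. H\"older's inequality gives $\Phi_G(v,\pi)\le(\sqrt v-1)^{-2}$, with equality at $\pi=1/(v+\sqrt v)$. Hence
$$v_G=(1+\sqrt\rho)^2\qquad\text{if }\ \alpha\ge\{(1+\sqrt\rho)(2+\sqrt\rho)\}^{-1}.$$
Both functions arise from the identity
\begin{equation}\label{cube}
\inf_{s<x<t}\Big\{\frac{A_1}{(x-s)^2}+\frac{A_2}{(t-x)^2}\Big\}=\frac{(A_1^{1/3}+A_2^{1/3})^3}{(t-s)^2},\qquad A_1,A_2\ge0.
\end{equation}

We give each variable its own threshold. For $X=\diag(x_1,\dots,x_p)\succ0$, let $t_1\ge\dots\ge t_p$ be the eigenvalues of $T=X^{-1/2}RX^{-1/2}$. With $\nu=n-1$, define
\begin{equation}\label{phi}
\varphi(x)=x+\frac x\nu\sum_j\frac{t_j}{x-t_j},\qquad \Gamma(x)=\frac1\nu\sum_j\frac{t_j^2}{|x-t_j|^2}.
\end{equation}
Then $\varphi'=1-\Gamma$ on the real line, and $\im\varphi(x)=\{1-\Gamma(x)\}\im x$. Call $X$ {\it $\gamma$-separating} if
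$$\min_jx_j\ge\gamma,\qquad t_K\ge1+\gamma,\qquad t_{K+1}\le1-\gamma,\qquad\Gamma(1)\le1-\gamma .$$

For diagonal $\Psi$ we standardize so that $D=I$, and write $\Psi=\diag(\psi_j)$. The rows $b_j$ of $B$ satisfy $|b_j|^2=h_j=1-\psi_j$. Let $U=(vI-\Psi)^{-1/2}B$, with rows $u_j$. Since $R-vI$ is congruent to $UU^T-I$, the condition $\lambda_K(R)\ge v$ gives
\begin{equation}\label{U}
U^TU\succeq I_K,\qquad |u_j|^2=\pi(\psi_j),\quad\text{where }\ \pi(\psi)=\frac{1-\psi}{v-\psi}.
\end{equation}

\begin{thm}\label{pop}
The following hold for all large $n$, with positive constants depending only on $(v,\rho,\alpha)$.

(i) If $v>v_G$, there are $x_0,\gamma$ such that $x_0I$ is $\gamma$-separating throughout $\cF_G(v)$.

(ii) If $\alpha>0$ and $v>v_D$, there are $\xi,\epsilon,\gamma$ such that, throughout $\cF_D(v,1)$, every diagonal $X$ with $\xi(\Psi+\epsilon I)\preceq X\preceq\xi(\Psi+3\epsilon I)$ is $\gamma$-separating.
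\end{thm}

\begin{proof}
(i) Let $1<x_0<v$ and $\pi=K/p$. The last $p-K$ eigenvalues of $R$ lie in $[0,1]$ and have sum at most $p-Kv$. On $[0,1]$ we have $\lambda^2/(x_0-\lambda)^2\le\lambda/(x_0-1)^2$. Thus
$$\Gamma(1)\le\frac p\nu\Big\{\frac{1-v\pi}{(x_0-1)^2}+\frac{v^2\pi}{(v-x_0)^2}\Big\}.$$
The expression in braces is affine in $\pi$ and convex in $x_0$. By (\ref{cube}) and the minimax theorem, a single $x_0$ makes it smaller than $1/\rho$ for all $\pi\in[0,\min(\alpha,1/v)]$. This proves (i).

(ii) We first prove a scalar inequality. For $\pi=\pi(\psi)$, identity (\ref{cube}) gives
\begin{equation}\label{PD}
\Phi_D(v,\pi)=\inf_{\psi<x<v}\Big\{\frac{\pi v^2}{(v-x)^2}+\frac{(1-\pi)\psi^2}{(x-\psi)^2}\Big\}.
\end{equation}
Let $\pi_0=\pi(\psi_0)$ maximize $\Phi_D(v,\cdot)$ on $[0,\min(\alpha,1/v)]$, with value $\Phi_0<1/\rho$. The slope is $+\infty$ at $0$ and $-\infty$ at $1/v$, so $0<\pi_0<1/v$. The slope $\ell$ at $\pi_0$ satisfies $\ell\ge0$ and $\ell(\alpha-\pi_0)=0$. Write the minimizer in (\ref{PD}) at $\psi_0$ as $\xi\psi_0$, so that $\xi>1$, and set
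$$a=a(\psi)=\frac v{v-\xi\psi},\qquad b=\frac1{\xi-1},\qquad\theta=\frac{(v-1)\xi}{v(\xi-1)}.$$
Substitution shows $1-\pi(\psi)=\theta a/(a+b)$. Therefore
\begin{equation}\label{conc}
\pi a^2+(1-\pi)b^2-\ell\pi=(1-\theta)a^2+\theta ab-\ell+\frac{\ell\theta a}{a+b}.
\end{equation}
Near $\psi_0$ the left side dominates $\Phi_D(v,\pi)-\ell\pi$, with equality at $\psi_0$. So the right side is stationary at $a(\psi_0)$. This forces $\theta>1$, which means $\xi<v$. The right side is then concave in $a>0$ and is maximal at $a(\psi_0)$. Consequently
\begin{equation}\label{scalar}
q\,a(\psi)^2+(1-q)b^2\le\Phi_0+\ell(q-\pi_0)\qquad(0\le\psi\le1,\ 0\le q\le\pi(\psi)).
\end{equation}
Indeed, we have just proved this for $q=\pi(\psi)$. Taking $\psi=1$ proves it for $q=0$, and both sides are affine in $q$.

Now let $V$ have orthonormal columns spanning the range of $U$, and put $q_j=(VV^T)_{jj}$. By (\ref{U}), $VV^T\preceq UU^T$. Hence $q_j\le\pi(\psi_j)$, and $\sum_jq_j=K$. Let $\epsilon'=3\epsilon\xi/(\xi-1)$, and let $\mu_1\ge\dots\ge\mu_K$ be the eigenvalues of $(v+\epsilon')V^T(\Psi+\epsilon'I)^{-1}V$. For small $\epsilon$ they exceed $(v+\xi)/2$.

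Since $BB^T\succeq(vI-\Psi)^{1/2}VV^T(vI-\Psi)^{1/2}$, the $k$th eigenvalue of $(\Psi+\epsilon'I)^{-1}BB^T$ is at least $\mu_k-1$. Moreover,
$$R-(\mu_k/\xi)X\succeq BB^T-(\mu_k-1)(\Psi+\epsilon'I).$$
It follows that $t_k\ge\mu_k/\xi$ for $k\le K$. Weyl's inequality gives $t_{K+1}\le1/\xi$.

The function $\chi(\mu)=\mu^2/(\mu-\xi)^2$ is decreasing and convex for $\mu>\xi$. Applying Jensen's inequality to the Rayleigh quotient for each $\mu_k$ yields
$$\sum_{k\le K}\frac{t_k^2}{(t_k-1)^2}\le\sum_k\chi(\mu_k)\le\sum_jq_j\,\chi\Big(\frac{v+\epsilon'}{\psi_j+\epsilon'}\Big)\le\sum_jq_ja(\psi_j)^2+C\epsilon p.$$
The remaining eigenvalues contribute at most $\sum_j(1-q_j)b^2$. By (\ref{scalar}),
$$\Gamma(1)\le(p/\nu)\{\Phi_0+\ell(K/p-\pi_0)+C\epsilon\}\le\rho\Phi_0+C\rho\epsilon+o(1).$$
A sufficiently small $\epsilon$ completes the proof.
\end{proof}

Part (ii) requires the error variances. The next theorem obtains them from $R$. When $v>2$, it applies with $\bar h=1$.

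\begin{thm}\label{iter}
Let $v>1+\bar h$, $\gamma_0=(v-1-\bar h)/2$ and $\omega=(v-1+\bar h)/(2v-2)<1$. Starting from $h_j^{(0)}=0$, define
\begin{equation}\label{rec}
x_j^{(k)}=1-h_j^{(k)}+\gamma_0\omega^k,\qquad
h_j^{(k+1)}=(1-\omega^{k+1})\Big\{1-x_j^{(k)}-\frac1{[(R-X^{(k)})^{-1}]_{jj}}\Big\}.
\end{equation}
Throughout $\cF_D(v,\bar h)$, we have $(1-\omega^k)h_j\le h_j^{(k)}\le h_j$ for all $j$ and $k$.
\end{thm}

\begin{proof}
The claim holds for $k=0$. Assume it for $k$ and drop the superscript. Then
\begin{equation}\label{box}
\gamma_0\omega^k\le x_j-\psi_j\le\omega^k(h_j+\gamma_0)\le\omega^k(v-\psi_j)/2,\qquad x_j\le1+\gamma_0<v.
\end{equation}
As $\Psi\prec X\prec vI$, the matrix $R-X$ has $K$ positive and $p-K$ negative eigenvalues. By (\ref{U}) and $1-\pi(\psi_j)\ge1/(2\omega)$,
$$M_j:=\sum_{l\ne j}\frac{b_lb_l^T}{x_l-\psi_l}-I\succeq2\omega^{-k}(U^TU-u_ju_j^T)-I\succeq(\omega^{-k-1}-1)I.$$
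The Schur complement and Woodbury formulas for $R-X=BB^T-(X-\Psi)$ give
\begin{equation}\label{schur}
-1/[(R-X)^{-1}]_{jj}=x_j-\psi_j+b_j^TM_j^{-1}b_j.
\end{equation}
The expression in braces in (\ref{rec}) thus equals $h_j+b_j^TM_j^{-1}b_j$. It lies between $h_j$ and $h_j/(1-\omega^{k+1})$, which proves the claim for $k+1$.
\end{proof}

\section{Properties of the reweighted sample correlation matrix}
Let $\hat D$ be the diagonal matrix of sample variances, and let $\hat R$ be the sample correlation matrix. Limits below hold along arbitrary sequences of models, and hence uniformly. By Rosenthal's inequality, the standardized coordinates of $y$ have bounded $(4+\delta)$th moments. A second application shows $P(|\hat D_{jj}/D_{jj}-1|>\epsilon)=O(n^{-1-\delta/4})$ for fixed $\epsilon>0$. Therefore
\begin{equation}\label{var}
\|\hat DD^{-1}-I\|=o_p(1).
\end{equation}

\subsection{Spectral separation}
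We need a form of exact separation that allows unbounded population eigenvalues and shrinking margins.

\begin{thm}\label{sep}
Let $Q$ be a deterministic $p\times q$ matrix, with $p\le q=O(n)$ and $T=QQ^T\succ0$. Let $Z$ be $q\times n$ with independent entries as in C2. Let $O$ be a deterministic $n\times\nu$ matrix with orthonormal columns, $\nu\in\{n-1,n\}$. Put $G=\nu^{-1}O^TZ^TQ^TQZO$, and let $\cN(z)$ count its eigenvalues above $z$. Define $\varphi,\Gamma$ from $T$ by (\ref{phi}), and let $\epsilon_n$ be a fixed negative power of $\log n$. With probability tending to one, for all real $x$ such that
\begin{equation}\label{adm}
\epsilon_n\le|x|\le1/\epsilon_n,\qquad\min_j|x-t_j|\ge\epsilon_n,\qquad\Gamma(x)\le1-\epsilon_n,
\end{equation}
the number $\varphi(x)$ is not an eigenvalue of $G$, and
$$\cN(\varphi(x))=\#\{j:t_j>x\}\ \text{ if }x>0,\qquad\cN(\varphi(x))=\nu\ \text{ if }x<0.$$
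\end{thm}

The proof is in Appendix A.

\subsection{Bias correction of diagonal entries}
Let $n_1=\lfloor n/2\rfloor$ and $\kappa>0$. Let $Y$ have columns $(2n_1\kappa X\hat D)^{-1/2}(y_{2i}-y_{2i-1})$ for $i\le n_1$. Define
$$\hat\Omega_\kappa(X)=\hat s\,(YY^T+\hat sI)^{-1},\qquad\text{where }\hat s>0\text{ solves }\ \tr(Y^TY+\hat sI)^{-1}=n_1.$$
Take $\hat s=1$ if there is no solution.

\begin{thm}\label{bias}
Assume C1--C4, and fix $\gamma>0$ and $\kappa\ge9\rho/\gamma$. Let $X\succeq\gamma I$ be deterministic and diagonal. Let $\hat X$ be a diagonal matrix, possibly computed from the same data, with $\|\hat X-X\|=o_p(1)$. Then, for $T=X^{-1/2}RX^{-1/2}$,
$$\max_j\big|[\hat\Omega_\kappa(\hat X)]_{jj}-[(I+T/\kappa)^{-1}]_{jj}\big|=o_p(1).$$
\end{thm}

The proof is in Appendix B. Call a finite sum $g(t)=\sum_lc_l(1+t/\kappa_l)^{-1}$ a {\it $(\gamma,\varepsilon)$-approximant} if all $\kappa_l\ge9\rho/\gamma$ and
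$$|g(t)-(t-1)^{-1}|\le\varepsilon\qquad(t\ge0,\ |t-1|\ge\gamma).$$
Such sums exist. By the Weierstrass theorem, the powers $(t+\kappa)^{-k}$, $k\ge1$, span a dense subspace of $C_0[0,\infty)$. Each power is a uniform limit of multiples of divided differences of $(t+\kappa)^{-1}$ in $\kappa$. Theorem \ref{bias} now gives, uniformly in $j$,
\begin{equation}\label{ghat}
\hat g_j(\hat X):=\sum_lc_l[\hat\Omega_{\kappa_l}(\hat X)]_{jj}=[g(T)]_{jj}+o_p(1).
\end{equation}

\section{Minimum signals and optimal thresholds}
\subsection{Minimal signal strength}
The infimum below ranges over all functions of the data.

\begin{thm}\label{lower}
Let $\cF=\cF_G(v)$ with $1<v<v_G$, or $\cF=\cF_D(v,(v-1)/2)$ with $1<v<v_D$. Then
$$\liminf_{n\to\infty}\inf_{\hat K}\sup_{\cF}P(\hat K\ne K)>0.$$
This holds even for Gaussian data with a known $\Psi$ that is block diagonal with bounded blocks.
\end{thm}

We use the following lemma, proved in Appendix C. Its case $K=0$ is due to Onatski, Moreira and Hallin (2013).

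\begin{lem}\label{test}
Let $w>1$, $(N-K)/n\to\rho_1>0$ and $K/n\to\rho_2\ge0$. Suppose $\rho_1+\rho_2\ne1$ and
\begin{equation}\label{nogap}
\rho_1^{1/3}+(\rho_2w^2)^{1/3}>(w-1)^{2/3}.
\end{equation}
Draw a uniform orthonormal $K$-frame $V$ in $\mathbb R^N$, and then $n$ independent centered normal vectors with covariance $I+(w-1)VV^T$. Let $P_K$ be the marginal law of these vectors. The two error probabilities of any test of $P_K$ against $P_{K+1}$ have a sum bounded away from zero.
\end{lem}

\begin{proof}[Proof of Theorem \ref{lower}]
{\it Diagonal errors.} Any maximizer of $\Phi_D(v,\cdot)$ is at most $1/3$, since both terms decrease beyond that point. If $\alpha>0$, we can therefore choose $0<\pi<\min(\alpha,1/v,1/3)$ with $\rho\Phi_D(v,\pi)>1$. If $\alpha=0$, take $\pi=0$. Put $\psi=(1-v\pi)/(1-\pi)$.

Choose $\rho_0\ne1$ slightly below $\rho$, and $w$ slightly above $v/\psi$. Let $N=\lfloor\rho_0n\rfloor$ and $K=\lfloor\pi N\rfloor$. Then (\ref{nogap}) holds by (\ref{cube}) and (\ref{PD}). Take $\Psi=I$, with loadings $\sqrt{w-1}\,V$ on the first $N$ variables and zero loadings elsewhere.

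For either number of columns, $K$ or $K+1$, concentration of the beta distribution gives $\max_j|(VV^T)_{jj}-\pi|=o_p(1)$. Thus the first $N$ variances converge uniformly to $\sigma^2=1+(w-1)\pi$. At $w=v/\psi$ we have $w/\sigma^2=v$ and $1-\sigma^{-2}=(v-1)\pi/(1-\pi)<(v-1)/2$. Since $w/\sigma^2$ increases with $w$, both random models belong to $\cF$ with probability tending to one.

{\it General errors.} The preceding case covers $\alpha=0$. Otherwise choose $w>v$ and $0<\pi<\min(\alpha,1/w)$ with $\rho\Phi_G(w,\pi)>1$. Choose a rational $a/b<1$ slightly above $1-(w-1)\pi$, with $\rho a/b\ne1$, and a small $\epsilon>0$, so that
$$\sigma^2:=a/b+(w-1)\pi+\epsilon(1-a/b)\in(1,w/v).$$
By the Schur--Horn theorem, there is a $b\times b$ orthogonal projection of rank $a$ with constant diagonal. Let $P_0$ be the direct sum of $\lfloor p/b\rfloor$ copies, and let $N$ be its rank. Take $\Psi=P_0+\epsilon(I-P_0)$ and $B=\sqrt{w-1}\,V$, where $V$ is a uniform frame in the range of $P_0$ with $K=\lfloor\pi p\rfloor$ or $K+1$ columns. Any leftover variables are independent standard normals.

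The variances in the blocks converge uniformly to $\sigma^2$. So C3 holds, and the last factor eigenvalue of $R$ exceeds $v$, with probability tending to one. Also (\ref{nogap}) holds, since $\rho_1>\rho(1-w\pi)$ and $\rho_2=\rho\pi$.

In both constructions, the data consist of the sample in Lemma \ref{test} and independent coordinates with a fixed law. An estimator of the number of factors gives a test, and the lemma finishes the proof.
\end{proof}

\subsection{Optimal thresholds}
For diagonal weights $\hat X$ and an approximant $g$, define
\begin{equation}\label{est}
\hat K=\#\big\{j:\lambda_j(\hat X^{-1/2}\hat R\hat X^{-1/2})>\hat z\big\},\qquad
\hat z=1-\frac1{n-1}\sum_{j=1}^p\{1+\hat g_j(\hat X)\}.
\end{equation}
We set $\hat K=0$ if any step of its computation is undefined.

\begin{thm}\label{upper}
Let $\cF=\cF_G(v)$ with $v>v_G$, or $\cF=\cF_D(v,\bar h)$ with $v>\max(v_D,1+\bar h)$. There are weights $\hat X$ and an approximant $g$, whose construction uses only the data and $(v,\rho,\alpha,\bar h)$, such that
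$$\sup_{\cF}P(\hat K\ne K)\to0.$$
\end{thm}

\begin{proof}
Suppose first that $\|\hat X-X\|=o_p(1)$ for a deterministic $\gamma$-separating $X$. For $|x-1|\le\gamma^2/4$,
$$\Gamma(x)\le(1-\gamma)(1-\gamma/4)^{-2}\le1-\gamma/2,$$
so $\varphi'(x)\ge\gamma/2$. Also $K\le\nu\Gamma(1)<\nu$ and $|\varphi(1)|\le1+\sqrt{p/\nu}$.

Apply Theorem \ref{sep} at $x=1\pm\gamma^2/4$, with $Q=(XD)^{-1/2}(B,\Psi^{1/2})$ and with $OO^T$ the centering matrix. With probability tending to one,
$$\lambda_{K+1}(G)\le\varphi(1)-\gamma^3/8,\qquad\lambda_K(G)\ge\varphi(1)+\gamma^3/8.$$
By (\ref{var}) and the min-max principle, the nonzero eigenvalues in (\ref{est}) are those of $G$ multiplied by factors that are uniformly $1+o_p(1)$. Let $g$ be a $(\gamma,\gamma^3/(16\rho))$-approximant. Since $\varphi(1)=1-\nu^{-1}\tr\{I+(T-I)^{-1}\}$, relation (\ref{ghat}) gives $|\hat z-\varphi(1)|\le\gamma^3/16+o_p(1)$. Hence $P(\hat K=K)\to1$.

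It remains to supply the weights. For $\cF_G(v)$, and whenever $\alpha=0$, take $\hat X=x_0I$ from Theorem \ref{pop}(i). Otherwise take $\xi,\epsilon$ from Theorem \ref{pop}(ii), and fix $k_0$ with $\omega^{k_0}\le\epsilon/2$. Run $k_0$ steps of (\ref{rec}), replacing $[(R-X)^{-1}]_{jj}=x_j^{-1}[(T-I)^{-1}]_{jj}$ by $x_j^{-1}\hat g^*_j(X)$. Here $g^*$ is a $(\gamma^*,\varepsilon)$-approximant chosen below. Call the result $\hat h$.

Along the exact iteration, (\ref{box}) bounds the $x_j$ away from $0$ and the spectrum of $T$ away from $1$. Equation (\ref{schur}) bounds the denominators in (\ref{rec}) away from $0$. By the resolvent identity, each update is therefore Lipschitz in the maximum norm on a neighborhood of the exact iterate. The radius and the constant are uniform over the class and over $k<k_0$.

For small $\gamma^*$ and $\varepsilon$, the deterministic iteration that uses $x_j^{-1}[g^*(T)]_{jj}$ thus stays within $C\varepsilon$ of the exact one. Choose $\varepsilon$ so that its output $h^*$ satisfies $\max_j|h_j^*-h_j|\le\epsilon$. Induction with (\ref{ghat}) gives $\max_j|\hat h_j-h_j^*|=o_p(1)$. Finally set
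$$\hat X=\xi\diag(1-\hat h_j+2\epsilon).$$
The same matrix built from $h^*$ is $\gamma$-separating by Theorem \ref{pop}(ii).
\end{proof}

\begin{rem}
Theorems \ref{lower} and \ref{upper} identify $v_G$ as the minimal signal strength for $\cF_G(v)$. They identify $v_D$ for $\cF_D(v,(v-1)/2)$ at all parameter values, and for $\cF_D(v,1)$ whenever $v_D\ge2$. The last inequality holds for $\rho\ge1$. It also holds for $\alpha=1$ and $\rho\ge0.29$, because $\Phi_D(2,0.1)>3.5$.
\end{rem}

\begin{rem}
The unweighted spectrum can lack a gap for every $1<v<v_G$, even with diagonal errors. For $\alpha>0$, choose $0<\pi<\min(\alpha,1/v)$ with $\rho\Phi_G(v,\pi)>1$ and $\rho\{1-(v-1)\pi\}\ne1$. Let $K=\lfloor\pi p\rfloor$ and $p_1=\lceil vK\rceil+1$. Give $p_1$ Gaussian variables the correlation matrix $(1-n^{-2})(p_1/K)P+n^{-2}I$, where $P$ is a rank $K$ projection with constant diagonal. Let the other variables be independent normals. This model lies in $\cF_D(v,1)$ for large $n$. Up to $o_p(1)$, its sample correlation eigenvalues are those studied in Appendix C with $w=v$ and $\tau=1$. Step 2 there gives $\lambda_K(\hat R)-\lambda_{K+1}(\hat R)=o_p(1)$.
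\end{rem}

\noindent{\bf Summary of Method:} Apply (\ref{est}) with constant weights for general errors. For diagonal errors, first estimate the communalities by the bias corrected iteration, and use weights proportional to the regularized error variances. Both procedures are scale invariant. They need a fixed number of eigendecompositions and one-dimensional root searches.

\section{Conclusions}
On the correlation scale, a finite signal strength suffices to count any number of factors. Its exact value is $(1+\sqrt\rho)^2$ for general errors. Uncorrelated errors lower it to $v_D$, a distinction that disappears when $K=o(p)$.

One range remains unresolved. If $\alpha>0$, $v_D<2$ and the communalities are unrestricted, we only place the threshold for diagonal errors in $[v_D,\min(2,v_G)]$. In that range $\Psi$ need not be identifiable, as one factor shared by two variables shows. We also make no claim at the critical values themselves. The tuning constants depend on $v$, and their finite-sample choice has not been studied.

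\appendix
\section{Proof of Theorem \ref{sep}}
In the appendix, $A\lesssim A'$ means $A\le(\log n)^CA'$ for a fixed $C$, and ``w.h.p.'' means with probability tending to one.

We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023), combined with the unbounded case of the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $H=H_0+\sum_iW_i$ be a $d\times d$ symmetric matrix, with $H_0$ deterministic and the $W_i$ independent, symmetric and centered. Put
$$\sigma^2=\|\E(H-H_0)^2\|,\qquad \varsigma^2=\|{\rm Cov}({\rm vec}\,H)\|,\qquad\bar r^2=\E\max_i\|W_i\|^2.$$
Write the Gaussian matrix with the same mean and covariance as $H_0+\sum_kg_kA_k$, with independent standard normals $g_k$. Let $H_{\rm free}=H_0\otimes1+\sum_kA_k\otimes s_k$, with free standard semicircular $s_k$. Let $t\ge0$ and $r\ge(\bar r\sigma)^{1/2}+\sqrt2\,\bar r$. Outside an event of probability $(d+1)e^{-t}$, the inequality $\max_i\|W_i\|\le r$ implies that every eigenvalue of $H$ is within
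\begin{equation}\label{BvH}
C\{(\varsigma\sigma)^{1/2}(\log d)^{3/4}+\varsigma t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\}
\end{equation}
of the spectrum of $H_{\rm free}$. The constant $C$ is universal.

The matrix $Y=\nu^{-1/2}T^{-1/2}QZO$ has uncorrelated entries of variance $1/\nu$, and $G=Y^TTY$. Define
$$W=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad\cS(A)=\E WAW,\qquad M=\diag\{xT(xI-T)^{-1},\,x^{-1}I_\nu\}.$$
We have $\cS(\diag(A_1,A_2))=\nu^{-1}\diag((\tr A_2)I_p,(\tr A_1)I_\nu)$. For $0\le s\le1$, let
$$H(s,x)=-M^{-1}-s^2\cS(M)+sW,\qquad\text{so that}\qquad H(1,x)=\begin{pmatrix}-T^{-1}&Y\\Y^T&-\varphi(x)I\end{pmatrix}.$$
The Schur complement of $-T^{-1}$ is $G-\varphi(x)I$. The number of positive eigenvalues of $H(0,x)=-M^{-1}$ is the count asserted in the theorem. It therefore suffices to show that all $H(s,x)$ are invertible w.h.p.

Realize $s_k=l_k+l_k^*$ on Fock space, where $l_k^*l_{k'}=\delta_{kk'}$. Put $L=\sum_kA_k\otimes l_k$, using the coefficients of $W$. Then $L^*AL=\cS(A)$, where tensor products with $1$ are suppressed. As in Lehner (1999), we obtain the factorization
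$$H(s,x)_{\rm free}=-(1-sML)^*M^{-1}(1-sML).$$
Under (\ref{adm}), $\|M\|\lesssim1$ and $\|ML\|^2=\|\cS(M^2)\|\lesssim1$. Moreover,
$$\{(ML)^2\}^*(ML)^2=\cS(M\cS(M^2)M)=\Gamma(x)I.$$
The Neumann series now gives $\|H(s,x)_{\rm free}^{-1}\|\lesssim1$.

Decompose $W$ according to the entries of $Z$. Then $\sigma=O(1)$, $\varsigma=O(n^{-1/2})$ and $\bar r=O(n^{2/(4+\delta)-1/2})$. Take $r=n^{-c}$ with $c>0$ small, and $t=\log^2n$. The single event $\max_i\|W_i\|\le r$ holds w.h.p., and (\ref{BvH}) is polynomially small. A union bound gives $\|H(s,x)^{-1}\|\lesssim1$ on an $n^{-2}$-net of the admissible pairs $(s,x)$.

For admissible $x,x'$, the Cauchy--Schwarz inequality gives $|\varphi(x)-\varphi(x')|\le2|x-x'|$. Also $M^{-1}=\diag(T^{-1}-x^{-1}I,xI)$, and $\|W\|\le n$ w.h.p. Thus $H$ is $O(n)$-Lipschitz on the admissible pairs, and invertibility extends from the net to all of them.\qed

\section{Proof of Theorem \ref{bias}}
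We adapt the leave-one-out argument of Silverstein (1995). Rename $T/\kappa$ as $T$, so that $\tr T\le n_1/4$ for large $n$. First form $Y$ with $X$ and $D$. Its columns $r_i$ are independent and centered, with covariance $T/n_1$.

Let $m(s)=n_1^{-1}\tr(Y^TY+sI)^{-1}$. By Jensen's inequality, $(s+1/4)^{-1}\le\E m(s)\le1/s$. So $\E m(s)=1$ for some $s\in[3/4,1]$. Put $\cG=(YY^T+sI)^{-1}$, let $\cG_i$ omit column $i$, and let $\beta_i=(1+r_i^T\cG_ir_i)^{-1}$. Then
$$\cG r_i=\beta_i\cG_ir_i,\qquad\cG_i-\cG=\beta_i\cG_ir_ir_i^T\cG_i,\qquad n_1^{-1}\sum_i\beta_i=s\,m(s).$$

We first control the large eigenvalues of $T$. Let $\Lambda=\log^2n$ and $z_i=\sqrt{n_1}(T+\Lambda I)^{-1/2}r_i$. The centered matrices $A_i=\E z_iz_i^T-z_iz_i^T$ satisfy $A_i\preceq I$. Bounded fourth moments give $\|\E A_i^2\|\le C\E|z_i|^2\le Cn/\Lambda$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that
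$$P\Big\{\lambda_1\Big(\sum A_i\Big)\ge t\Big\}\le p\exp\Big\{-\frac{t^2/2}{\|\sum\E A_i^2\|+t/3}\Big\}.$$
Use $t=n_1/4$, and let $S'$ be $\sum r_ir_i^T$ with at most two terms omitted. Outside an event of probability $pe^{-c\Lambda}$, we get $S'\succeq T/2-\Lambda I/4$, and hence
\begin{equation}\label{dom}
\|T^{1/2}(S'+sI)^{-1}T^{1/2}\|\le\Lambda.
\end{equation}
This norm is always $O(n)$, so the exceptional event is negligible in the moment bounds below.

Rosenthal's inequality and (\ref{dom}) give $\|u^T\cG_ir_i\|_{L^{4+\delta}}\lesssim n^{-1/2}$ for deterministic $|u|\le1$. The martingale differences of $\cG_{jj}$ are therefore $\lesssim n^{-1}$ in $L^{2+\delta/2}$. Burkholder's inequality and a union bound yield $\max_j|\cG_{jj}-\E\cG_{jj}|=o_p(1)$.

By (\ref{dom}), the expected variance of $r_1^T\cG_1r_1$ given $\cG_1$ is $\lesssim1/n$. Its conditional mean $n_1^{-1}\tr T\cG_1$ changes by at most $\Lambda/n_1$ when another column is removed, on the event (\ref{dom}). The Efron--Stein inequality thus gives ${\rm Var}(\beta_1)\lesssim1/n$. Note that $\E\beta_1=s$, and that $m(s)=1+o_p(1)$ follows.

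Let $e_j$ be the $j$th coordinate vector and $u=(I+T)^{-1}e_j$. Then $|Tu|\le1$ and $u^TTu\le1$. Take expectations in
$$e_j^Tu=s\,e_j^T\cG u+\sum_i\beta_i(e_j^T\cG_ir_i)(r_i^Tu).$$
By H\"older's inequality, replacing each $\beta_i$ by $s$ costs $\lesssim n^{-1/2}$. The sum then has expectation $s\,\E e_j^T\cG_1Tu$, and replacing $\cG_1$ by $\cG$ costs $\lesssim1/n$. Hence $[(I+T)^{-1}]_{jj}=s\,\E\cG_{jj}+o(1)$, uniformly in $j$.

Using $\hat X$ and $\hat D$ replaces $Y$ by $JY$, where $J$ is diagonal and $\|J-I\|=o_p(1)$. The identity
$$(JYY^TJ+sI)^{-1}=J^{-1}(YY^T+sJ^{-2})^{-1}J^{-1}$$
shows that the resolvent changes by $o_p(1)$ in norm, and so does $m(s)$. Finally, $(1/m)'\ge1$ by the Cauchy--Schwarz inequality. Thus $\hat s=s+o_p(1)$, which completes the proof.\qed

\section{Proof of Lemma \ref{test}}
We drive two Dyson-type diffusions by the same noise, as in Bourgade, Erd\H os, Yau and Yin (2016), and control their difference by a Nash-type energy estimate, as in Erd\H os and Yau (2015). Chen and Li (2026) use such a coupling to compare spectra in total variation.

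Let $T=\diag\{(\tau+w-1)I_K,\tau I_{N-K}\}$ and $Y=n^{-1/2}T^{1/2}Z$, where $Z$ is an $N\times n$ standard Gaussian matrix. Its singular values are $s_1>\dots>s_d$, with $d=\min(N,n)$. Use (\ref{phi}) with $\nu=n$, and put $\um(\zeta)=n^{-1}\tr(Y^TY-\zeta I)^{-1}$. A tilde denotes the same objects with $K+1$ in place of $K$.

By (\ref{cube}) and (\ref{nogap}), there is $\tau_0<1$ with the following property. For $\tau\in[\tau_0,1]$ and large $n$, we have $\Gamma>1$ on a complex neighborhood of $[\tau,\tau+w-1]$ of fixed radius. All constants below are uniform in these $\tau$. Since $\lim N/n\ne1$, the singular values of both models lie w.h.p.\ in a fixed interval $[c_0,C_0]\subset(0,\infty)$ (Davidson and Szarek, 2001).

\medskip\noindent{\it Step 1: the Mar\v cenko--Pastur equation.}
Consider $\zeta=E+i\eta$, with $E\in[c_0^2,C_0^2]$ and $(\log n)^{-72}\le\eta\le1$. Put $\bar m=\E\um(\zeta)$, $x=-1/\bar m$ and $A=(I+\bar mT)^{-1}$. Then $1\lesssim\im\bar m\le|\bar m|\lesssim1$ and $\|A\|\lesssim1$. Removing a column changes $\um$ by $\lesssim1/n$, so ${\rm Var}(\um)\lesssim1/n$.

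Use the notation of Appendix B with $s=-\zeta$. We have $|\beta_i|\le|\zeta|/\eta$, $\sum_i\beta_i=-n\zeta\um$, and
$$\tr A+\zeta\tr A\cG=\sum_i\beta_i\,r_i^TA\cG_ir_i .$$Each quadratic form differs from $n^{-1}\tr TA\cG$ by $\lesssim n^{-1/2}$ in $L^2$. Taking expectations gives $|\tr A+\zeta\E\tr\cG|\lesssim n^{1/2}$. Substitute $\tr A=N+\sum_jt_j/(x-t_j)$ and $\zeta\tr\cG=n\zeta\um+n-N$ to obtain
\begin{equation}\label{MP}
|\varphi(x)-\zeta|\lesssim n^{-1/2}.
\end{equation}
Chebyshev's inequality on an $n^{-1/10}$-net also gives $\sup_\zeta|\um-\bar m|\lesssim n^{-1/10}$ w.h.p.

\medskip\noindent{\it Step 2: absence of interior gaps.}
We claim that w.h.p.\ the following holds for all these $\zeta$ with $\eta\le\eta_0$, where $\eta_0$ is a small constant. If $\im\um(\zeta)\le\eta^{3/4}$, then $E$ is not an eigenvalue of $Y^TY$, and
$$\cN(E)=\tilde\cN(E)\in\{0,N,n\}.$$

By (\ref{MP}), $\{1-\Gamma(x)\}\im x\ge\eta/2$. So $\Gamma(x)<1$, and $x$ is bounded away from $[\tau,\tau+w-1]$. The Cauchy--Schwarz inequality gives $|\varphi(x)|\le C|x|$ and $|\varphi(x)-x|\le C$. Hence $c\le|x|\le C$. It follows that $\im x\le C\eta^{3/4}$ and $1-\Gamma(x)\ge c\eta^{1/4}$.

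On a fixed disc around $x$, the functions $\Gamma,\varphi$ have bounded Lipschitz constants and differ from $\tilde\Gamma,\tilde\varphi$ by $O(1/n)$. Thus $\varphi',\tilde\varphi'\ge c\eta^{1/4}/2$ on a real interval $J$ of radius $c'\eta^{1/4}$ around $\operatorname{Re}x$. At its center, $\varphi$ and $\tilde\varphi$ equal $E+O(\eta^{3/4})$. For small $\eta_0$, both functions therefore take the value $E$ in $J$. This interval satisfies (\ref{adm}) for both models and avoids $\{0\}\cup[\tau,\tau+w-1]$. Theorem \ref{sep} proves the claim.

\medskip\noindent{\it Step 3: two estimates at a fixed time.}
Put $\eta_n=(\log n)^{-8}$. For each fixed $\tau$ and under any coupling, we have w.h.p.
\begin{equation}\label{good}
\max_i|\tilde s_i-s_i|\le\eta_n,\qquad
\min_i\frac1n\sum_{j\le d}\frac1{(s_i-s_j)^2+\eta^2}\ge c\eta^{-1/4}\quad(\eta_n\le\eta\le\eta_0).
\end{equation}
For the second bound, apply Step 2 at $E=s_i^2$. Zero eigenvalues contribute at most $c_0^{-4}$ to $\eta^{-1}\im\um$, and $|s_i^2-s_j^2|\ge2c_0|s_i-s_j|$. Decrease $\eta_0$ if necessary.

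For the first bound, temporarily use the same $Z$ in both models. Rank one interlacing gives $s_i\le\tilde s_i\le s_{i-1}$, with $s_0=\infty$. Suppose $\tilde s_i^2-s_i^2\ge2(\log n)^{-9}$. The midpoint $E$ then satisfies the hypothesis of Step 2 with $\eta=(\log n)^{-72}$. But $\tilde\cN(E)>\cN(E)$, a contradiction. By Gaussian concentration, all $s_i$ and $\tilde s_i$ are w.h.p.\ within $n^{-1/3}$ of their means. The means therefore differ by $O((\log n)^{-9})$, and the bound holds under every coupling.

\medskip\noindent{\it Step 4: the coupling.}
Start at $\tau_0$ with the same $Z$ in both models, and put $u=\tilde s-s$. The matrix $\tilde Y-Y$ has rank one and is w.h.p.\ bounded. Mirsky's inequality for the nuclear norm gives $\|u\|_1\le C_1$ w.h.p.

Increasing $\tau$ amounts to adding $n^{-1/2}$ times a matrix Brownian motion. For $|N-n|\ge2$, the singular values stay positive and distinct and solve
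$$ds_i=\frac{d\mathcal B_i}{\sqrt n}+\frac1{2n}\Big\{\frac{|N-n|}{s_i}+\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big\}d\tau,$$
with independent Brownian motions $\mathcal B_i$ (Bru, 1989, 1991). The drift is locally Lipschitz, so the solution is strong and unique. We may thus drive both systems by the same $\mathcal B_i$. Then
$$\dot u_i=-\frac1{2n}\Big\{\frac{|N-n|u_i}{s_i\tilde s_i}+\sum_{j\ne i}\frac{u_i-u_j}{(s_i-s_j)(\tilde s_i-\tilde s_j)}+\sum_{j\ne i}\frac{u_i+u_j}{(s_i+s_j)(\tilde s_i+\tilde s_j)}\Big\}.$$
All denominators are positive. Summing against ${\rm sign}(u_i)$ shows that $\|u\|_1$ is nonincreasing. Summing against $u_i$ shows that $F=n\|u\|_2^2$ satisfies
$$\dot F\le-\sum_{i<j}\frac{(u_i-u_j)^2}{(s_i-s_j)(\tilde s_i-\tilde s_j)}.$$

Call $\tau$ good if (\ref{good}) holds. At a good time, each denominator is at most $2\{(s_i-s_j)^2+\eta^2\}$ for $\eta\in[\eta_n,\eta_0]$. Make this replacement and expand the squares to get
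$$\dot F\le-\tfrac12\big(c\eta^{-1/4}F-C_1^2\eta^{-2}\big).$$
Choose $\eta=\max(\eta_n,F^{-1/2})$. For $F$ above a large constant and $n$ large, this gives
$$\dot F\le-c'F\min(\log^2n,F^{1/8}).$$

Let $\tau_1=(1+\tau_0)/2$. By Fubini's theorem, w.h.p.\ at least half of $[\tau_0,\tau_1]$ is good. Since $F(\tau_0)\le C_1^2n$, the inequality $F(\tau_1)>F_1$ would imply
$$\frac{c'(\tau_1-\tau_0)}2\le\int_{F_1}^{C_1^2n}\frac{dF}{F\min(\log^2n,F^{1/8})}\le o(1)+8F_1^{-1/8}.$$
This is impossible for a large constant $F_1$. Hence $F(\tau_1)\le F_1$ w.h.p.

\medskip\noindent{\it Step 5: testing.}
Form $N\times n$ matrices with singular values $s(\tau_1)$ and $\tilde s(\tau_1)$, using the same independent Haar singular vectors. Multiply each by $\sqrt n$ and add independent Gaussian noise of variance $1-\tau_1$. The resulting laws are $P_K$ and $P_{K+1}$. Given the singular values and vectors, they are two Gaussian laws with common covariance $(1-\tau_1)I$, and their means are w.h.p.\ at distance at most $\sqrt{F_1}$. On this event, the conditional sum of errors of any test exceeds a positive constant. Taking expectations proves the lemma.\qed

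\section*{References}
{\small\parindent0pt\parskip3pt
Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. {\it Econometrica} 81.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. {\it Econometrica} 70.

Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. {\it Ann. Probab.} 27.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. {\it Invent. Math.} 234. arXiv:2108.06312.

Bourgade, P., Erd\H os, L., Yau, H.-T. and Yin, J. (2016). Fixed energy universality for generalized Wigner matrices. {\it Comm. Pure Appl. Math.} 69.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\it Geom. Funct. Anal.} 34. arXiv:2201.05142.

Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. {\it J. Multivariate Anal.} 29.

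Bru, M.-F. (1991). Wishart processes. {\it J. Theoret. Probab.} 4.

Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. {\it Ann. Statist.} 48.

Chen, X. and Li, S. (2026). Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. {\it Handbook of the Geometry of Banach Spaces}, Vol. I.

Dobriban, E. and Owen, A. B. (2019). Deterministic parallel analysis: an improved method for selecting factors and principal components. {\it J. R. Stat. Soc. B} 81.

Erd\H os, L. and Yau, H.-T. (2015). Gap universality of generalized Wigner and $\beta$-ensembles. {\it J. Eur. Math. Soc.} 17.

Fan, J., Guo, J. and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. {\it J. Amer. Statist. Assoc.} 117, 852--861. arXiv:1909.10710.

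Guttman, L. (1956). ``Best possible'' systematic estimates of communalities. {\it Psychometrika} 21.

Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.

Ke, Z. T., Ma, Y. and Lin, X. (2023). Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis. {\it J. Amer. Statist. Assoc.} 118.

Leeb, W. and Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. {\it IEEE Trans. Inform. Theory} 67.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. {\it Amer. J. Math.} 121.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. {\it Rev. Econ. Stat.} 92.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\it Ann. Statist.} 41.

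Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. {\it SIAM J. Matrix Anal. Appl.} 33.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\it J. Multivariate Anal.} 55.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\it J. Multivariate Anal.} 54.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. {\it Ann. Statist.} 50.

}
\end{document}
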